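# Spectral Convergence of Fixed-k Nearest-Neighbor Graphs on Manifolds in High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines the bottom of the spectrum of the normalized Laplacian of the $k$-nearest-neighbor graph, for fixed $k\ge2$, when noise decides who the neighbors are. The $n$ data are drawn from a smooth positive density $\rho$ on a closed manifold and corrupted by Gaussian noise whose covariance $\Sigma$ has effective rank at least $(\log n)^{30}$. If $\varepsilon=(\operatorname{tr}\Sigma^2)^{1/2}$ exceeds an explicit negative power of $n$ and is $o(\sqrt{\log n})$, the rescaled eigenvalues and the eigenvectors converge to those of $-\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot)$. The upper limit on $\varepsilon$ is sharp for every $k$, and no method using only the graph can pass it. The lower exponent is sharp for $k=2,3,4$, for which slightly weaker noise leaves the graph with an unbounded number of components.**

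## I. Introduction

Given $x_1,\dots,x_n\in\mathbb R^p$, spectral clustering [1] and Laplacian eigenmaps [2] read the structure of the data from the first eigenvectors of $I_n-D^{-1/2}KD^{-1/2}$, where $K$ is an affinity matrix and $D$ its degree matrix. Couillet and Benaych-Georges [3] explained what these eigenvectors contain when $p$ is large, the data form a finite Gaussian mixture, and $K$ is a full matrix built from a smooth kernel. They proposed this as a first step toward understanding the other classical variants. On large datasets the usual variant is sparse: each point is joined to a small number $k$ of nearest neighbors [4].

This variant is well understood for noiseless samples from an $m$-dimensional manifold when $k$ grows faster than $\log n$. Its spectrum then converges to that of a multiple of $-\rho^{-1}\operatorname{div}(\rho^{1-2/m}\nabla\,\cdot)$ [5]. Some growth is needed even for connectivity [6]. The work on high-dimensional noise [7]–[9] mainly treats full kernel matrices, and [8] turns to the complete graph because neighbor lists are unstable under noise; see also [10] for noisy point clouds. Yet spectral quantities of nearest-neighbor graphs are observed to withstand strong high-dimensional noise [11]. We know of no theorem that accounts for this.

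We study the question by letting the means of the Gaussian mixture range over a manifold. Our starting point is the vector of norm fluctuations, which enters [3] only through a term of finite rank. In a sparse graph this vector directs almost all edges to a vanishing fraction of the points. Such *hubs* were identified in [12], [13] and are usually considered harmful. We show that they form a weighted sample of the manifold on which the graph performs Gaussian smoothing. For Gaussian noise of large effective rank, we obtain the following.

- In an explicit window of noise levels, the spectrum converges for fixed $k\ge2$. The noise sets the bandwidth, and the limiting operator carries a different power of $\rho$ than in the noiseless theory.
- The window ends exactly at $\operatorname{tr}\Sigma^2\asymp\log n$. From there on, the graph no longer determines the eigenfunctions.
- Too little noise also causes failure. We find the critical exponent for $k\le4$ and bound it on both sides for $k\ge5$.

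The proof uses the classical Poisson approximation of Gaussian extremes [14], and a variational comparison of discrete and continuous energies in the spirit of [15], [16]. The main work is to control the energy of *every* vector on a graph with bounded average degree and dependent edges.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi$ is the standard Gaussian upper tail. The positive constants $C,c$ depend only on fixed parameters. An event holds *with high probability* (w.h.p.) if its probability tends to one, and *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$.

## II. Model and Theoretical Results

Let $x_i=s_i+w_i\in\mathbb R^p$ for $1\le i\le n$, with all the $s_i$ and $w_i$ independent.

*Assumption 1 (Signal):* The $s_i$ have law $\nu=\rho\,d\mathrm{vol}$ on a fixed compact smooth submanifold $\mathcal M\subset\mathbb R^d\subset\mathbb R^p$ of dimension $m\ge1$, without boundary and not necessarily connected. The density $\rho$ is fixed, smooth and positive.

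*Assumption 2 (Noise):* $w_i\sim\mathcal N(0,\Sigma)$, where $p$ and $\Sigma$ depend on $n$ and $\operatorname{tr}\Sigma^2/\|\Sigma\|^2\ge(\log n)^{30}$.

Fix $k\ge2$. Let $\Gamma_i$ be the set of indices of the $k$ points nearest to $x_i$, other than $x_i$. We call $i\to j$ an *arc* if $j\in\Gamma_i$. Put $K_{ij}=1$ if $i\to j$ or $j\to i$, and $K_{ij}=0$ otherwise, and let $D$ be the diagonal matrix of row sums of $K$.

Denote by $0=\lambda_1\le\lambda_2\le\cdots$ the eigenvalues of $I_n-D^{-1/2}KD^{-1/2}$. Multiplying orthonormal eigenvectors by $\sqrt{2kn}\,D^{-1/2}$ gives the coordinates $f^{(1)},f^{(2)},\ldots\in\mathbb R^n$ of the spectral embedding. We compare them with the eigenfunctions in $L^2(\nu)$ of
$$\Delta\phi\triangleq-\rho^{-1}\operatorname{div}(\rho\nabla\phi),$$
whose eigenvalues are $0=\Lambda_1\le\Lambda_2\le\cdots$. The results involve the quantities
$$\varepsilon\triangleq\sqrt{\operatorname{tr}\Sigma^2},\qquad N\triangleq n\varepsilon^{m/2},\qquad h^2\triangleq\varepsilon\sqrt{\frac{3}{4\log N}},$$
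$$\kappa_k\triangleq1+(k+1)\Big(\frac k2+4-2\sqrt6\Big).$$
Here $\varepsilon$ is the size of the random error on a squared distance. For $\varepsilon\le1$, about $N$ points compete for each neighbor list. Numerically, $\kappa_2\approx1.303$, $\kappa_3\approx3.404$ and $\kappa_4\approx6.505$.

*Theorem 1 (Spectral convergence):* Let Assumptions 1–2 hold. Suppose that $\varepsilon=o(\sqrt{\log n})$ and that $N\ge n^\alpha$ for some fixed
$$\alpha>\frac1{\min\{\kappa_k,\,2k-1\}}.$$
Then, for each fixed $r$, in probability,
$$\frac{\lambda_r}{h^2}\to\frac{k-1}{2k}\Lambda_r,\qquad \min_{\phi_1,\dots,\phi_r}\ \sum_{a=1}^r\frac1n\sum_{i=1}^n\big(f^{(a)}_i-\phi_a(s_i)\big)^2\to0,$$
where the minimum runs over orthonormal families with $\Delta\phi_a=\Lambda_a\phi_a$.

Throughout this window $n^{-2/m}\ll h^2\ll\varepsilon$. A typical arc is therefore much longer than in the noiseless graph, and the error on a squared distance is much larger than the squared bandwidth. The theorem even allows $\varepsilon\to\infty$, where that error exceeds the squared diameter of $\mathcal M$.

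The proof explains the form of the limit. The neighbors of a typical point are hubs whose positions behave like $k$ independent Gaussian displacements of $s_i$, of variance $h^2$ in each tangent direction. To leading order this variance does not depend on $\rho$, which removes the factor $\rho^{-2/m}$ of the noiseless limit. Moreover, a typical point is nobody's neighbor, so a vector of low energy takes there the average of its $k$ neighboring values. One degree of freedom is lost, which gives the factor $k-1$.

We now turn to the two ends of the window.

*Theorem 2 (Too much noise):* Let Assumptions 1–2 hold and $\liminf\varepsilon/\sqrt{\log n}>0$. With probability bounded away from zero as $n\to\infty$, the set of arcs is the same for all values of $s_1\in\mathcal M$. This probability tends to one if $\varepsilon/\sqrt{\log n}\to\infty$. Furthermore, if $\Lambda_r>0$, no vector $f$ computed from the arcs satisfies
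$$\min_\phi\frac1n\sum_{i=1}^n(f_i-\phi(s_i))^2\to0\quad\text{in probability},$$
where $\phi$ ranges over the unit-norm eigenfunctions for $\Lambda_r$.

*Theorem 3 (Too little noise):* Let Assumptions 1–2 hold and $n^{\alpha'}\le N\le n^\alpha$ with fixed $0<\alpha'\le\alpha<1/\kappa_k$. Then the number of connected components with $k+1$ vertices tends to infinity in probability. In particular, for each fixed $r$, $\lambda_r=0$ w.h.p.

Since $\kappa_k<2k-1$ for $k\le4$, Theorems 1 and 3 give the exact critical exponent in these cases. For $k\ge5$ they leave a gap.

## III. Special Cases

Take first the uniform law on the unit circle and $\Sigma=\sigma^2I_p$, so that $\varepsilon=\sigma^2\sqrt p$. Within the window of Theorem 1, the pair $(f^{(2)},f^{(3)})$ recovers the circle up to scale and an orthogonal map, and
$$\lambda_2\sim\lambda_3\sim\frac{k-1}{4k}\,\sigma^2\sqrt{\frac{3p}{\log N}}.$$
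The window extends until the norm $\sigma\sqrt p$ of the noise reaches the order $(p\log n)^{1/4}$.

Take next $p\asymp n$, as in [3], with $\Sigma=I_p/p$, so that signal and noise have comparable norms. Then $N\asymp n^{1-m/4}$. For curves and surfaces, convergence holds for every $k\ge3$ and fails for $k=2$. For $m=3$, it holds for every $k\ge4$ and fails for $k=2,3$.

Finally, let $\mathcal M$ have $r$ connected components, viewed as classes. The first $r$ eigenfunctions span their indicators. Under Theorem 1 the rows of $[f^{(1)},\dots,f^{(r)}]$ thus concentrate in mean square on $r$ separated points, and their $r$-means clustering misclassifies $o(n)$ data w.h.p.

## IV. Concluding Remarks

High-dimensional noise supplies the nearest-neighbor graph with a smoothing scale that would otherwise require a growing $k$. This lets a graph with at most $kn$ edges recover a continuous spectrum after its noiseless neighbor lists have been lost.

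Theorem 2 concerns the graph of the raw data and does not exclude methods that denoise first. Our results are asymptotic and give no rates, and the exponent $30$ in Assumption 2 is not optimized. The exact lower exponent for $k\ge5$ and the crossover at $\varepsilon\asymp n^{-2/m}$ are not settled here.

## V. Proofs

Besides standard concentration inequalities, we use four published results.

**(T1)** [17] If two laws on $\mathbb R^p$ satisfy $P(S)\le P'(S^t)+u$ for every closed $S$, where $S^t$ is its closed $t$-neighborhood, they have a coupling at distance at most $t$ with probability at least $1-u$.

**(T2)** [18] If events $E_i$ are determined by independent variables, each variable entering at most two events, then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/2}$.

**(T3)** [14, Thm. 4.2.1] For jointly Gaussian standard variables with correlations $|r_{jl}|\le1/2$,
$$\Big|\mathbb P(\xi_j\le t_j\ \forall j)-\prod_j\mathbb P(\xi_j\le t_j)\Big|\le\sum_{j<l}|r_{jl}|\exp\Big(-\frac{t_j^2+t_l^2}{2(1+|r_{jl}|)}\Big).$$

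**(T4)** [19] Let $X_i$ be independent nonnegative definite matrices of size at most $n$, with $\|X_i\|\le R$ and $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$. Then $\mathbb P(\lambda_{\min}(\sum_iX_i)\le(1-t)\mu)\le ne^{-t^2\mu/(2R)}$ for $0<t<1$.

### A. Reduction to Gaussian scores

In this subsection $\ell$ is any sequence with $\ell\asymp\log n$, and $\eta\triangleq\ell^{-4}$. Assumption 2 gives $\|\Sigma\|/\varepsilon=O(\ell^{-15})$. The set $\Gamma_i$ consists of the $k$ indices $j\ne i$ with the largest *scores*
$$-\frac{\|s_i-s_j\|^2}{2\varepsilon}+\frac{\operatorname{tr}\Sigma-\|w_j\|^2}{2\varepsilon}+\frac{w_i^{\mathsf T}w_j}{\varepsilon}-\frac{(s_i-s_j)^{\mathsf T}(w_i-w_j)}{\varepsilon}.\tag{1}$$
W.o.p. the projection of every $w_i$ on $\mathbb R^d$ has norm at most $\ell\|\Sigma\|^{1/2}$. The last term of (1) is then $O(\ell^{-13/2}\|s_i-s_j\|/\sqrt\varepsilon)$, whatever the positions.

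*Lemma 1 (Decoupling):* From the noise and auxiliary randomness one can construct mutually independent $g_j\sim\mathcal N(0,\frac12)$ and $z_j\sim\mathcal N(0,I_p)$ with the following property. Put $v_j=\Sigma z_j/\varepsilon$ and $Z_{ij}=z_i^{\mathsf T}v_j=Z_{ji}$. Then w.o.p., for all $i\ne j$, the second and third terms of (1) equal $g_j+O(\ell^{-6})$ and $Z_{ij}+O(\ell^{-6})$.

*Proof:* We treat each index separately. Write $w=\Sigma^{1/2}B_1$ for a Brownian motion $B$. By Itô's formula, for a real Brownian motion $\beta$,
$$X\triangleq\frac{\operatorname{tr}\Sigma-\|w\|^2}{2\varepsilon}=\int_0^1\frac{\|\Sigma B_t\|}{\varepsilon}\,d\beta_t.$$
Let $g^0=\int_0^1\sqrt t\,d\beta_t\sim\mathcal N(0,\frac12)$. Each $\|\Sigma B_t\|/\varepsilon-\sqrt t$ is sub-Gaussian with parameter $O(\ell^{-15})$. By Jensen's inequality the quadratic variation of $X-g^0$ is at most $\ell^{-28}$ w.o.p., so $|X-g^0|\le\ell^{-13}$ w.o.p.

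Let $X^\circ$ be $X$ rounded to a multiple of $\ell^{-6}$. W.o.p. it takes a value of probability at least $e^{-\ell^2}$. Let $P$ be the law of $B_1$ given such a value, and $P'=\mathcal N(0,I_p)$. If $P(S)\ge e^{-\ell^2}$, then $P'(S)\ge e^{-2\ell^2}$, and Gaussian isoperimetry gives $P'(S^{4\ell})\ge1-e^{-\ell^2}$. By (T1) there is therefore a standard Gaussian $z$, independent of $X^\circ$, with $\|z-B_1\|\le4\ell$ w.o.p.

Draw $g$ from the law of $g^0$ given $X^\circ$, conditionally independently of $(B_1,z)$. Then $g$ is independent of $z$ and $g=X+O(\ell^{-6})$ w.o.p. Finally, by independence between indices, replacing $B_1$ by $z$ in one factor of $w_i^{\mathsf T}w_j/\varepsilon$ adds a conditionally Gaussian term of standard deviation at most $4\ell\|\Sigma\|/\varepsilon$. ∎

By the Hanson–Wright inequality, the event
$$\Omega=\big\{|Z_{ij}|\le\ell\text{ for }i\ne j,\quad |v_i^{\mathsf T}v_j-1_{i=j}|\le\ell^{-14}\text{ for all }i,j\big\}$$
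holds w.o.p. So does $\max_j|g_j|\le\ell$.

*Lemma 2 (A few rows):* For each set $U$ of at most $2\ell^2$ indices there are independent standard Gaussians $\xi_{ij}=\xi_{ji}$, indexed by the pairs that meet $U$ and depending only on the $z_j$, such that $|Z_{ij}-\xi_{ij}|\le\eta$ on $\Omega$.

*Proof:* Say $U=\{1,\dots,r\}$. Let $e_1,\dots,e_r$ be the Gram–Schmidt orthonormalization of $v_1,\dots,v_r$, and put $\xi_{ij}=e_i^{\mathsf T}z_j$ for $i\le r$, $j>i$. Revealing $z_1,z_2,\dots$ in order shows that these are independent and standard. On $\Omega$, $e_i=v_i+\sum_{a\le i}O(r\ell^{-14})v_a$, so $\xi_{ij}=Z_{ij}+O(r^2\ell^{-13})$. ∎

### B. Proof of Theorem 2

Take $\ell=\log n$. W.o.p., uniformly over all positions on $\mathcal M$, the score (1) equals $g_j+Z_{ij}+O(1/\varepsilon)+o(\ell^{-1/2})$. By Lemma 2, each row $(g_j+Z_{ij})_{j\ne i}$ is within $\eta$ of an i.i.d. $\mathcal N(0,\frac32)$ sample. Hence w.h.p. the $k$th largest score of every row exceeds $1.7\sqrt\ell$. On the other hand, $\max_i(g_1+Z_{i1})\le1.5\sqrt\ell$ w.h.p. So no arc ends at $1$, wherever $s_1$ lies.

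In an i.i.d. Gaussian sample, $\sqrt\ell$ times the gap between the $k$th and $(k+1)$th largest values converges to an exponential law. When this gap in row $1$ exceeds $C/\varepsilon+o(\ell^{-1/2})$, the set $\Gamma_1$ does not depend on the positions. This proves the first two claims, on an event $E_1$ independent of all positions. Define $E_i$ likewise.

Suppose that a consistent $f$ exists. Pick $I$ uniformly and replace $s_I$ by an independent copy $s_I'$. Let $\phi,\phi'$ be the minimizers for the two samples. On $E_I$ both samples give the same $f$. So, in probability on $E_I$, both $f_I-\phi(s_I)$ and $f_I-\phi'(s_I')$ tend to zero. So does $\|\phi-\phi'\|_\infty$, since the two functions nearly agree on the other sample points and lie in a fixed finite-dimensional space.

By boundedness, $\mathbb E[(\phi(s_I)-\phi(s_I'))^21_{E_I}]\to0$. But $\phi$ has variance one under $\nu$, so integrating over $s_I'$ shows that this expectation is at least $\mathbb P(E_I)$, a contradiction. ∎

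### C. Cells and hubs

From now on $\varepsilon=o(\sqrt{\log n})$ and $N\ge n^c$, which covers Theorems 1 and 3. Set $\ell=\log N$ and $\theta=\sqrt{4\ell/3}$, so that $h^2=\varepsilon/\theta\to0$.

Partition $\mathcal M$ into the Voronoi *cells* $Q$ of a maximal $\sqrt\varepsilon\,\ell^{-6}$-separated set of centers $s_Q$. There are $nN^{-1+o(1)}$ cells, of comparable measures. We write $i\in Q$ for $s_i\in Q$. W.o.p. each cell has $n_Q=(1+o(1))n\nu(Q)=N^{1+o(1)}$ points. For $i\in Q$ define
$$Y_{ij}=b_j+Z_{ij},\qquad b_j=b_j(Q)=g_j-\frac{\|s_j-s_Q\|^2}{2\varepsilon}.$$
Call $j$ *near* $Q$ if $\|s_j-s_Q\|^2\le10\varepsilon\ell$. Then w.o.p., for all $i\in Q$, $j\in\Gamma_i$ and $l\notin\Gamma_i\cup\{i\}$,
$$j\text{ is near }Q\quad\text{and}\quad Y_{ij}\ge Y_{il}-\eta.\tag{2}$$
Indeed, members of $\Gamma_i$ have score at least $-2\ell-1$, because all points of $Q$ do. If $l$ is not near $Q$, both its score and $Y_{il}$ are below $-5\ell/2$. If $l$ is near $Q$, they differ by $O(\ell^{-5})$.

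With independent $g\sim\mathcal N(0,\frac12)$ and $\xi\sim\mathcal N(0,1)$, define the level $T$ by $nh^m\,\mathbb P(g+\xi\ge T)=1$. Then $T=\sqrt{3\ell}+o(1)=\frac32\theta+o(1)$. Put
$$T_\pm=T\pm\frac{3\log\ell}{\theta},\qquad\omega_j=\omega_j(Q)=\bar\Phi(T-b_j).$$
Fix a small $\delta>0$, depending on $k$ and $\alpha$. We distinguish three kinds of points.

- A *hub* has $|g_j-\theta/2|\le\log\ell$. Let $H_Q$ be the set of hubs with $\|s_j-s_Q\|\le h\log\ell$.
- A *giant* has $g_j\ge(\sqrt3-\delta)\sqrt\ell$.
- A *stray* for $Q$ is neither a giant nor in $H_Q$.

For $j\in H_Q$ we have $T-b_j=\theta+O(\log\ell)$. Gaussian tail asymptotics give $\omega_j=N^{-2/3+o(1)}$ and, uniformly for $|y|\le\log^2\ell$,
$$\bar\Phi\Big(T+\frac y\theta-b_j\Big)\sim\omega_je^{-y},\qquad\omega_j\sim\bar\Phi(T-g_j)\,e^{-\|s_j-s_Q\|^2/(2h^2)}.\tag{3}$$
Let $S_Q=\sum_{j\in H_Q}\omega_j$ and $q_j=\omega_j/S_Q$. Let $G_Q$ be a standard Gaussian vector of the tangent space at $s_Q$.

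*Lemma 3 (Positions and norms):* W.o.p., uniformly in $Q$:

(a) $Q$ contains at most $N^{3/4}$ hubs;

(b) $S_Q\asymp1$, and $\sum_{j\in H_Q}q_j\varphi((s_j-s_Q)/h)=\mathbb E\varphi(G_Q)+o(1)$ for each fixed continuous $\varphi$ of polynomial growth;

(c) $\sum_{l\text{ stray}}\bar\Phi(T_--\eta-b_l)\le e^{-c\log^2\ell}$.

Moreover, w.h.p.:

(d) the cells having a giant near them have total measure at most $N^{-1/2}$ and, under the hypotheses of Theorem 1, no cell has more than $k-2$ giants near it.

*Proof:* A point is a hub with probability $N^{-1/3+o(1)}$, which gives (a).

We use two facts about $g+\xi$. First, by log-concavity, $\mathbb P(g+\xi\ge T+y/\theta)\le(nh^m)^{-1}e^{-(1+o(1))y}$ for all real $y$. Second, given $g+\xi=t$, the law of $g$ is $\mathcal N(t/3,1/3)$. So, given $g+\xi\ge t$ with $|t-T|\le1$, the hub condition fails with probability at most $e^{-c\log^2\ell}$.

By the second fact and (3), the mean of $\sum_{j\in H_Q}\omega_j\varphi((s_j-s_Q)/h)$ is, up to $o(1)$,
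$$h^{-m}\int_{\|s-s_Q\|\le h\log\ell}e^{-\|s-s_Q\|^2/(2h^2)}\varphi\Big(\frac{s-s_Q}h\Big)\nu(ds)=(2\pi)^{m/2}\rho(s_Q)\,\mathbb E\varphi(G_Q)+o(1).$$
The mean of the sum in (c) is at most $\ell^Ce^{-c\log^2\ell}$. For this, use the first fact at distances beyond $h\log\ell$ and both facts within that distance. In (b) and (c) the summands are independent and at most $N^{-c}$ in absolute value, so Bernstein's inequality concludes.

A given cell has $t$ giants near it with probability at most $N^{t(-2+O(\delta))}$. Markov's inequality with $t=1$ gives the first part of (d). With $t=k-1$, the union bound over cells is $nN^{-(2k-1)+O(\delta)}\to0$. ∎

We also have, w.o.p.,
$$Y_{ij}\ge T_-\quad\text{for every arc }i\to j.\tag{4}$$
To see this, apply Lemma 2 with $U=\{i\}$. By (3), the number of $l\in H_Q\setminus\{i\}$ with $b_l+\xi_{il}\ge T_-+2\eta$ is a sum of independent indicators with mean of order $\ell^3$. It exceeds $k$ w.o.p., and (2) gives (4).

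### D. The neighbor lists

In Subsections D–F the hypotheses of Theorem 1 hold. In this subsection we condition on values of $(s_j,g_j)_{j\le n}$ that satisfy Lemma 3.

*Lemma 4 (Counting):* Fix $Q$, an index $j$, a level $t$, and levels $t_l\in\mathbb R\cup\{\infty\}$ for $l\ne j$. Let $u=\bar\Phi(t-\eta-b_j)$ and $\zeta=\sum_{l\ne j}\bar\Phi(t_l-\eta-b_l)$. W.o.p., at most $4n_Qu\sqrt\zeta+3\ell^2$ points $i\in Q\setminus\{j\}$ satisfy both $Y_{ij}\ge t$ and $Y_{il}\ge t_l$ for some $l\notin\{i,j\}$.

*Proof:* Let $r=\lceil\ell^2\rceil$ and apply Lemma 2 to a set $U\subset Q\setminus\{j\}$ of size $r$. The $\xi_{ij}$, $i\in U$, are independent of the other variables, and each of those belongs to at most two rows. By (T2), the probability that $\Omega$ holds and all of $U$ is counted is at most $(u\sqrt\zeta)^r$. The $r$th factorial moment of the count on $\Omega$ is thus at most $(n_Qu\sqrt\zeta)^r$. By Markov's inequality the bound fails on $\Omega$ with probability at most $2^{-r}$. ∎

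Call $j$ *popular* for $Q$ if $\omega_j\ge N^{\delta-1}$. All of $H_Q$ is popular. For popular $j$, moving the level $T$ by $O(\log\ell/\theta)$ changes $\omega_j$ by a factor $\ell^{O(1)}$. So Lemmas 3(c) and 4 give, w.o.p., for every popular $j$,
$$\#\{i\in Q\setminus\{j\}:\ Y_{ij}\ge T_-,\ Y_{il}\ge T_-\text{ for some stray }l\ne i,j\}\le n_Q\,\omega_j\,e^{-c\log^2\ell}.\tag{5}$$

For $f\in\mathbb R^n$ let $\mathcal E(f)=f^{\mathsf T}(D-K)f$, the sum of $(f_i-f_j)^2$ over the edges. Let $F_Q$ and $\operatorname{Var}_Qf$ be the mean and variance of $f$ under the weights $(q_j)_{j\in H_Q}$. For a set $J$ let $V_J(f)=\min_a\sum_{j\in J}(f_j-a)^2$. Put $k_Q=k$ if no giant is near $Q$, and $k_Q=2$ otherwise. Call $i\in Q$ *regular* if $\Gamma_i$ meets $H_Q$.

*Lemma 5 (Energy):* W.o.p., uniformly in $Q$:

(a) all but $o(n_Q)$ points of $Q$ are regular;

(b) each $j\in H_Q$ receives at most $Cn_Qq_j$ arcs from $Q$;

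(c) simultaneously for all $f$, $\ \mathcal E(f)\ge(1-o(1))\sum_Qn_Q(k_Q-1)\operatorname{Var}_Qf$.

*Proof:* Condition further on $(z_j)_{j\in H_Q}$ with $|v_j^{\mathsf T}v_l-1_{j=l}|\le\ell^{-14}$. For the non-hubs $i\in Q$, the vectors $y_{ij}=\theta(Y_{ij}-T)$, $j\in H_Q$, are then i.i.d. and Gaussian.

Let $J\subset H_Q$ with $|J|\le k$. For arguments of size $O(\log\ell)$, the density of $(y_{ij})_{j\in J}$ is $(1+o(1))\prod_{j\in J}\omega_je^{-y_{ij}}$. Conditioning on such values shifts the means of the other $Z_{il}$ by $O(\ell^{-13})$ and leaves their covariances within $O(\ell^{-14})$ of the identity. So (T3) and (3) give, for $S\subset H_Q\setminus J$ and $|y|\le3\log\ell$,
$$\mathbb P\Big(\max_{l\in S}y_{il}\le y\ \Big|\ (y_{ij})_{j\in J}\Big)=\exp\Big(-(1+o(1))e^{-y}\sum_{l\in S}\omega_l\Big)+O(\ell^{-7}).\tag{6}$$
The error term is $C\ell^{-14}(\theta\ell^3S_Q)^2$.

Let $J_i$ be the set of the $k_Q$ elements of $H_Q$ with the largest $Y_{ij}$, provided their values exceed $T_-$ and all other values on $H_Q$ by at least $2\eta$. Otherwise let $J_i=\emptyset$. By (6) and Fatou's lemma, uniformly over $|J|=k_Q$,
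$$\mathbb P(J_i=J)\ge(1-o(1))\prod_{j\in J}\omega_j\int_{\mathbb R^{k_Q}}e^{-\sum_ay_a}\exp\big(-S_Qe^{-\min_ay_a}\big)dy=(1-o(1))\,k_Q!\prod_{j\in J}q_j.\tag{7}$$
Since $\max_jq_j\to0$, the set $J_i$ is within $o(1)$ in total variation of $k_Q$ independent draws from $q$.

If no stray $l$ has $Y_{il}\ge T_-$, then $J_i\subset\Gamma_i$. Indeed, if $j\in J_i\setminus\Gamma_i$, then (2) confines $\Gamma_i$ to $J_i\setminus\{j\}$ and the giants near $Q$, which together number at most $k-1$. By (5), therefore,
$$\#\{i:\ j\in J_i\not\subset\Gamma_i\}=o(n_Qq_j)\quad\text{uniformly in }j\in H_Q.\tag{8}$$
Together with (7) and Chernoff's bound, this proves (a).

For (c), write $V_J(f)=|J|^{-1}\sum_{j<l\in J}(f_j-f_l)^2$. Then (7) gives $\mathbb EV_{J_i}(f)\ge(1-o(1))(k_Q-1)\operatorname{Var}_Qf$ for all $f$. Also $V_{J_i}(f)\le N^{2/3+o(1)}\operatorname{Var}_Qf$. Apply (T4) on the functions on $H_Q$ modulo constants, with squared norm $\operatorname{Var}_Q$. Here $\mu/R\ge N^{1/3-o(1)}$, so w.o.p., for all $f$,
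$$\sum_iV_{J_i}(f)\ge(1-o(1))\,n_Q(k_Q-1)\operatorname{Var}_Qf.$$
By (8), the terms with $J_i\not\subset\Gamma_i$ total at most $\sum_jo(n_Qq_j)(f_j-F_Q)^2=o(n_Q)\operatorname{Var}_Qf$. Every other term is at most $\sum_{j\in J_i}(f_i-f_j)^2$. These arcs go from non-hubs to hubs, so they are distinct edges. Summing over $Q$ proves (c).

For (b), an arc $i\to j$ requires $y_{ij}\ge-3\log\ell$, and that fewer than $k$ other $l\in H_Q$ have $Y_{il}>Y_{ij}+\eta$. Split $H_Q\setminus\{j\}$ into $k$ groups, each of $\omega$-mass at least $c$. One group must contain no such $l$. For a non-hub $i$, (6) bounds the probability of this event by
$$C\omega_j+C\omega_j\int_{-3\log\ell}^0e^{-y}\big(e^{-ce^{-y}}+\ell^{-7}\big)dy\le C'\omega_j.$$
These events are independent and $n_Q\omega_j=N^{1/3+o(1)}$, so Chernoff's bound applies. For the hubs $i\in Q$, condition on $z_j$ alone. The events $Y_{ij}\ge T_-$ are then independent with total mean at most $CN^{3/4}\ell^3\omega_j=o(n_Q\omega_j)$, and the same bound applies. ∎

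### E. The irregular points

A few badly connected points could create small eigenvalues. The next lemma excludes this, and it is where $\kappa_k$ enters. Let $a_*=\sqrt3-\sqrt2$ and $c_*=a_*^2=5-2\sqrt6$, so that $\kappa_k=1+(k+1)(k/2-1+c_*)$.

For $g=a\sqrt\ell$, the density of $g$ is $N^{-a^2+o(1)}$ and $\bar\Phi(T-g)=N^{-(\sqrt3-a)_+^2/2+o(1)}$. The latter exponent equals $-1$ at $a=a_*$, and $a^2+(\sqrt3-a)^2/2$ decreases on $(-\infty,a_*]$. Therefore
$$\mathbb E\min\{N^{-1},\bar\Phi(T-g)\}=N^{-1-c_*+o(1)}.\tag{9}$$
Call a point a *receiver* if some arc ends there. By (2), (4) and Lemma 2, up to a negligible event, $j$ is a receiver with probability at most $\mathbb E\min\{1,N^{1+o(1)}\bar\Phi(T-g_j)\}$. By (9), w.h.p. there are at most $nN^{-c}$ receivers.

*Lemma 6 (Short paths):* W.h.p. there is a set $S$ of $o(n)$ regular points such that, for all $f$,
$$\sum_{i\text{ irregular}}f_i^2\le C\mathcal E(f)+C\sum_{i\in S}f_i^2.$$

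*Proof:* It suffices to join each irregular point to a regular one by a path of bounded length, with every edge and every endpoint used a bounded number of times. The Cauchy–Schwarz inequality and Lemma 5(a) then conclude.

*Points with a popular neighbor.* Fix $Q$ and a popular $j$. Every list has at least two members that are not giants. So an irregular $i\in Q$ with $i\to j$ has a stray neighbor other than $j$, and is counted in (5).

We compare this count with the number of regular points of $Q$ pointing to $j$. Conditioning on $z_j$ shows that w.o.p. the number of $i\in Q$ with $Y_{ij}\ge T_++2\eta$ is $(1+o(1))n_Q\bar\Phi(T_+-b_j)\ge\ell^{-C}n_Q\omega_j$. Apply Lemma 4 with $t=T_++2\eta$ and with $t_l$ equal to $T_+$ on $H_Q$, to $T_-$ on strays and to $\infty$ on giants. Then $\zeta=O(\ell^{-3})$, so at least half of these $i$ have $Y_{il}<t_l$ for all $l\ne i,j$.

For such an $i$, (2) forces $j\in\Gamma_i$, since $\Gamma_i$ cannot consist of giants. Also $\Gamma_i$ contains a non-giant other than $j$, which lies in $H_Q$ by (4). Thus $j$ receives more arcs from regular points of $Q$ than from irregular ones. Match each irregular sender $i$ to a distinct regular sender $i'$ and use the path $i\to j\leftarrow i'$. Each regular point is an endpoint at most $k$ times.

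*The remaining points.* Call an arc $i\to j$ *rare* if $j$ is not popular for the cell of $i$, and call $i$ *floating* if all its $k$ arcs are rare. A rare arc has length $\|s_i-s_j\|=O(\sqrt{\varepsilon\ell})$. By (4), it also requires $Z_{ij}$ to exceed a level whose Gaussian tail is at most $N^{o(1)}\min\{N^{\delta-1},\bar\Phi(T-g_j)\}$.

Consider a fixed connected directed graph without opposite arcs, with $a$ vertices, $e$ arcs and $t$ vertices of positive in-degree. Use Lemma 2 and average over the positions and the $g_j$ with (9). The expected number of its copies made of rare arcs, on the w.o.p. events above, is at most
$$nN^{a-1-(1-\delta)e-c_*t+o(1)}.\tag{10}$$
Since $n\le N^C$, for a large constant $M$ there is w.h.p. no copy of any of the following:

- a path with $2M$ arcs, oriented in any way, for which $t\ge M$;
- $M$ points all pointing to the same two points;
- $M$ disjoint arcs $i\to l$ avoiding a point $j$, together with the $M$ arcs $i\to j$.

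Let $\mathcal R$ be the graph formed by the arcs leaving floating points. Each floating point has at least two arcs, so the last two exclusions bound the degrees of $\mathcal R$. The first then bounds the size of its components.

It remains to show that every floating point has a directed path in $\mathcal R$ to a non-floating point. If not, there is a strongly connected set $U$ of floating points, of bounded size $a\ge k+1$, which no arc leaves. It spans at least $ka/2$ edges. Walking along arcs without ever stepping straight back yields a directed cycle of length at least three. Growing a directed tree from this cycle, we can keep one arc per edge in such a way that every vertex has positive in-degree. So (10) applies with $t=a$ and $e\ge ka/2$, and gives
$$nN^{-1-a((1-\delta)k/2-1+c_*)+o(1)}\le nN^{-\kappa_k+O(\delta)}\to0.$$
Thus each floating point reaches a non-floating point inside its bounded component. If that point is irregular, append the path constructed in the first part. ∎

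### F. Proof of Theorem 1

For $\phi\in L^2(\nu)$ let $\phi_Q$ be its average on $Q$. For a sequence of vectors, write $f\rightsquigarrow\phi$ if $\frac1n\sum_Q\sum_{i\in Q}(f_i-\phi_Q)^2\to0$. For continuous $\phi$ this means $\frac1n\sum_i(f_i-\phi(s_i))^2\to0$.

*Step 1: test vectors.* For smooth $\phi$, let $\hat\phi_i=\phi(s_i)$ if $i$ is a receiver, and $\hat\phi_i=\frac1k\sum_{j\in\Gamma_i}\phi(s_j)$ otherwise. Identify $\phi$ with the vector $(\phi(s_j))_j$. Arcs leaving receivers contribute $O(nN^{-c}\varepsilon\ell)$ to the energy, so $\mathcal E(\hat\phi)\le\sum_iV_{\Gamma_i}(\phi)+o(nh^2)$. We claim that, in probability,
$$\frac1{nh^2}\sum_iV_{\Gamma_i}(\phi)\to(k-1)\int\|\nabla\phi\|^2d\nu,\qquad\hat\phi\rightsquigarrow\phi.\tag{11}$$

By (7), (8) and Lemma 3(d), $\Gamma_i=J_i$ for all but $o(n)$ points. The $J_i$ of a cell are conditionally independent. With Lemma 3(b), the empirical law of $(s_i,\{(s_j-s_i)/h\}_{j\in\Gamma_i})$ therefore converges to the law of $s\sim\nu$ together with $k$ independent standard Gaussian tangent vectors at $s$. Under this limit, the linearization of $V_{\Gamma_i}(\phi)/h^2$ has conditional mean $(k-1)\|\nabla\phi(s)\|^2$.

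Both claims follow once the numbers $\|s_j-s_i\|^2/h^2$ are uniformly integrable over the arcs. For arcs from $Q$ to $H_Q$, this follows from Lemmas 5(b) and 3(b). The other arcs number at most $n\ell^{-2}$ w.h.p., by (4), Lemma 3(c,d) and Markov's inequality, and each contributes $O(\ell^{3/2})$ by (2). This proves (11).

Only countably many test functions are needed below. Passing to subsequences, we may thus assume that all the preceding estimates hold almost surely for large $n$, and argue deterministically.

*Step 2: compactness.* Suppose $\|f\|^2=O(n)$ and $\mathcal E(f)=O(nh^2)$. We show that, along a subsequence, $f\rightsquigarrow\phi$ for some $\phi\in H^1(\mathcal M)$, with
$$\liminf\frac{\mathcal E(f)}{nh^2}\ge(k-1)\int\|\nabla\phi\|^2d\nu.\tag{12}$$

Lemma 5(c) gives $\sum_Qn_Q\operatorname{Var}_Qf=O(nh^2)$. Comparing each regular point with one of its neighbors in $H_Q$, Lemma 5(b) gives
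$$\sum_Q\ \sum_{i\in Q\text{ regular}}(f_i-F_Q)^2=O(nh^2).\tag{13}$$
By Lemma 5(a), the step function with values $F_Q$ is then bounded in $L^2(\nu)$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, radial and compactly supported, with $\chi(0)=1$. For $s\in\mathcal M$ define, with sums over all hubs,
$$F(s)=\frac{\sum_ja_j(s)f_j}{\sum_ja_j(s)},\qquad a_j(s)=\bar\Phi(T-g_j)\,\chi\Big(\frac{s_j-s}h\Big)^2e^{-\|s_j-s\|^2/(2h^2)}.$$
For $s\in Q$ we have $\|s-s_Q\|=o(h)$. So only $H_Q$ contributes, and $a_j(s)\le(1+o(1))\omega_j$ by (3). For a unit tangent vector $e$ at $s$, Lemma 3(b) gives, uniformly,
$$\frac1{S_Q}\sum_ja_j\to\mathbb E\chi(G)^2,\qquad\frac{h^2}{S_Q}\sum_{j:\,a_j>0}\frac{(\partial_ea_j)^2}{a_j}\to\mathbb E\big(G_1\chi(G)-2\partial_1\chi(G)\big)^2,$$
where $G$ is standard Gaussian in $\mathbb R^m$. Both limits approach one as $\chi$ is dilated.

Now $\partial_eF=\sum_j(\partial_ea_j)(f_j-F)/\sum_ja_j$, and
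$$\sum_ja_j(f_j-F)^2\le\sum_ja_j(f_j-F_Q)^2\le(1+o(1))S_Q\operatorname{Var}_Qf.$$
Given $\gamma>0$, a suitable $\chi$ and the Cauchy–Schwarz inequality thus give, for large $n$ and all $s\in Q$,
$$h^2\|\nabla F(s)\|^2\le(1+\gamma)\operatorname{Var}_Qf,\qquad(F(s)-F_Q)^2\le(1+\gamma)\operatorname{Var}_Qf.\tag{14}$$

Hence $F$ is bounded in $H^1$. Along a subsequence it converges to some $\phi$, weakly in $H^1$ and strongly in $L^2$. The step function $(F_Q)$ has the same limit, so $\phi$ does not depend on $\gamma$. Let $\mathcal G$ be the union of the cells with no giant near them. As $\nu(\mathcal G)\to1$, the fields $1_{\mathcal G}\nabla F$ converge weakly to $\nabla\phi$. Lemma 5(c), (14) and weak lower semicontinuity give (12) on letting $\gamma\to0$.

By (13), the regular points contribute $o(n)$ to $\sum(f_i-\phi_Q)^2$. The numbers $\phi_Q^2$ are uniformly integrable over the points, so any $o(n)$ regular points contribute $o(n)$ to $\|f\|^2$. By Lemma 6 the irregular points also contribute $o(n)$. This proves $f\rightsquigarrow\phi$.

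*Step 3: normalization.* If $f\rightsquigarrow\phi$ and $\mathcal E(f)=o(n)$, then
$$\frac{f^{\mathsf T}Df}{2kn}\to\int\phi^2d\nu.\tag{15}$$
Indeed, $f^{\mathsf T}Df$ is the sum of $f_i^2+f_j^2$ over the edges. Represent each edge by one arc $i\to j$ and replace $f_j$ by $f_i$, at a total cost $o(n)$. This gives $2\sum_ik_if_i^2$, where $k_i\le k$, with equality unless $i$ is one of the $o(n)$ receivers. Polarization extends (15) to inner products.

*Step 4: conclusion.* The $\lambda_r$ are the min–max values of $\mathcal E(f)/f^{\mathsf T}Df$. Applying (11) and (15) on the span of the first $r$ eigenfunctions of $\Delta$ gives $\limsup\lambda_r/h^2\le\frac{k-1}{2k}\Lambda_r$ for every $r$.

Since $D_{ii}\ge k$ and $\mathcal E(f^{(a)})=2kn\lambda_a$, Step 2 applies to $f^{(1)},\dots,f^{(r)}$. Every subsequence therefore has a further subsequence along which $f^{(a)}\rightsquigarrow\phi_a$. The $\phi_a$ are orthonormal by (15), and
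$$\int\|\nabla\phi_a\|^2d\nu\le\frac{2k}{k-1}\liminf\frac{\lambda_a}{h^2}\le\Lambda_a.$$
By induction on $a$, the function $\phi_a$ is orthogonal to eigenfunctions for $\Lambda_1,\dots,\Lambda_{a-1}$, so its Dirichlet integral is at least $\Lambda_a$. Equality holds throughout, and $\Delta\phi_a=\Lambda_a\phi_a$. Both assertions follow. ∎

### G. Proof of Theorem 3

Fix a small $\gamma>0$. Condition on the positions and the $g_j$, and keep only the cells with no giant near them. By Lemma 3(d) there are $B=nN^{-1+o(1)}$ of these. Call $i$ *eligible* if $g_i/\sqrt\ell\in[a_*-2\gamma,a_*-\gamma]$. W.o.p. the numbers of eligible points in the cells are all of the same order $M=N^{1-(a_*-2\gamma)^2+o(1)}$.

Let $X$ count the sets $U$ of $k+1$ eligible points in one kept cell such that $Z_{ij}\ge(\sqrt2+3\gamma)\sqrt\ell$ for all distinct $i,j\in U$. Put $u=\bar\Phi((\sqrt2+3\gamma)\sqrt\ell)$. By Lemma 2, any fixed number $e$ of distinct pairs satisfy this inequality with probability $(1+o(1))u^e$. Set $\mu_t=BM^tu^{t(t-1)/2}$ and classify pairs of sets by the size $t$ of their intersection. This gives
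$$\mathbb EX\asymp\mu_{k+1}\ge nN^{-\kappa_k-O(\gamma)}\to\infty,\qquad\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le o(1)+C\sum_{t=1}^{k+1}\frac1{\mu_t}.$$
Since $Mu\le1$, the $\mu_t$ decrease in $t$. Hence $X/\mathbb EX\to1$ in probability.

Inside a counted set $U$, every $Y_{ij}$ is at least $(\sqrt3+\gamma-o(1))\sqrt\ell$. By (2) and (4), $U$ is a connected component unless, for some $i\in U$ and $l\notin U$, one of the following occurs.

- The point $l$ is not a giant and $Y_{il}\ge(\sqrt3+\gamma/2)\sqrt\ell$. The $\omega_l$ of the non-giants sum to $O(1)$ by Lemma 3, so this has probability $O(N^{-c})$.
- We have $\|s_l-s_i\|=O(\sqrt{\varepsilon\ell})$ and $Z_{il}\ge T_--g_i\ge(\sqrt2+\gamma/2)\sqrt\ell$. There are $N^{1+o(1)}$ candidates $l$, so this also has probability $O(N^{-c})$.

In the coupling of Lemma 2, the variables $\xi_{il}$ with $l\notin U$ are independent of those inside $U$. So the expected number of counted sets for which one of these events occurs is $o(\mathbb EX)$. W.h.p., at least $\mathbb EX/2$ counted sets are therefore connected components. ∎
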